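# Coupled Simulated Annealing Beyond Levelable Energies: Dominant Functions, Exact Cooling Condition and Failure Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darbon and Sigelle anneal an image by coupling one binary Gibbs sampler per level set. For a non-levelable energy, the resulting chain is in general irreversible and does not sample the posterior. We ask which energies it nevertheless minimizes. First we show on two pixels that convexity of the local conditional energies, the hypothesis proposed for this algorithm, is not enough. We replace it by a discrete form of diagonal dominance. Next we prove that under strict dominance every image has exactly the same depth for the coupled chain as for the Metropolis chain. Hajek's cooling condition is then necessary and sufficient for convergence, with an unchanged constant, and this extends to generalized Gaussian models. Last we prove a converse: every non-dominant pairwise energy can be supplemented with convex terms so that no cooling schedule minimizes it.

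**Keywords:** level sets, simulated annealing, irreversible Markov chains, Markov random fields, discrete convexity

## 1. Introduction

Many restoration models call for a global minimizer of an energy

$$E(u)=\sum_s f_s(u_s)+\sum_{(s,t)}U_{st}(u_s,u_t).\tag{1}$$

Darbon and Sigelle [3, 4] attach a binary Gibbs sampler to each level set of $u$, and couple these samplers so that the level sets stay nested. This is possible exactly when all local conditional energies are convex. If $E$ is *levelable*, that is, a sum of energies of the individual level sets, then each level evolves autonomously and the classical theory of annealing applies to it.

Section 5.3 of [4] applies the same algorithm to non-levelable energies and states that it remains exact. The argument given there establishes the nesting only. The levels now interact, and a jump over several grey levels is charged its last energy increment instead of the sum of the increments. General theory [1, 5, 11] says that such a chain minimizes a *virtual energy*, defined through spanning trees of the space of all images. It does not relate that function to $E$. We know of no earlier convergence proof or counterexample for this algorithm in the non-levelable case.

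We determine when the algorithm minimizes $E$.

First we show that the statement of [4] fails in general, even for a Gaussian prior on two pixels. We introduce *dominant* energies, which include the locally convex levelable ones and all models with convex data terms and convex priors. Tamura and Tsurumi [10] studied this class in deterministic optimization, under the name of directed discrete midpoint convex functions.

Then we prove our main result. For a strictly dominant pairwise energy, the coupled chain has the same depth as the Metropolis chain at every image, although their invariant laws differ on the exponential scale. Hajek's criterion [6] therefore holds with the same constant. The result covers a whole class of irreversible chains. It needs no submodularity, so it also applies to energies outside the scope of the minimum cut constructions of [4, 8].

Last we show that dominance is the exact condition. A locally convex pairwise energy can be minimized by coupled annealing after every addition of strictly convex data terms and convex pair terms if and only if it is dominant.

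Section 2 recalls the algorithm and the facts we need about chains with rare transitions. Section 3 studies dominant energies, Section 4 compares the depths, and Section 5 gives the cooling condition and the converse. The longer proofs are in the Appendix.

## 2. Recalls

Images are elements of $\Omega=\{0,\dots,L-1\}^S$, with $S$ finite and $L\ge2$. We write $e_s$ and $\mathbf 1_A$ for the indicators of a site and of a set of sites. Energies are finite on $\Omega$ and equal to $+\infty$ outside. Those of the form (1) are *pairwise*. The set of global minimizers is $\Omega^*$. Put

$$\Delta_s^-E(x)=E(x)-E(x-e_s),\qquad \Delta_s^+E(x)=E(x+e_s)-E(x).$$

We call $E$ *locally convex* if $\Delta_s^-E\le\Delta_s^+E$ everywhere, and *strictly* locally convex if these inequalities are strict. A *move* is an ordered pair of images which differ at exactly one site. Paths and connected components refer to moves.

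At temperature $T$, the **coupled sampler** picks a site $s$ uniformly and draws $\xi$ with distribution function $\sigma(\xi)=1/(1+e^{-\xi})$. It replaces $x$ by the image $y$ which agrees with $x$ outside $s$ and satisfies

$$\Delta_s^-E(y)<T\xi\le\Delta_s^+E(y).$$

Thus $y_s\le\lambda$ with probability $\sigma\big((E(\lambda+1\mid N_s)-E(\lambda\mid N_s))/T\big)$, where $E(\cdot\mid N_s)$ is the local conditional energy. This is the rule of [4, Appendix I].

A *cooling schedule* is a non-increasing positive sequence $T_n\to0$. Coupled annealing uses $T_n$ at step $n$. It *converges to* a set if, from every initial image, the probability of lying in that set tends to 1.

Let $E$ be strictly locally convex. Since $\sigma(p)-\sigma(q)=\sigma(p)\sigma(-q)(1-e^{q-p})$, there is a constant $\kappa$ such that, for bounded $T$, each move has probability

$$\kappa^{-1}e^{-c(x,y)/T}\le P_T(x,y)\le\kappa\, e^{-c(x,y)/T}.\tag{2}$$

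The *cost* of a move at site $s$ is

$$c(x,y)=\max\{0,\ \Delta_s^-E(y),\ -\Delta_s^+E(y)\}.\tag{3}$$

The holding probabilities obey bounds of the same kind. The chain need not be reversible. For $E(i,j)=i^2+(i-j)^2$ and $L=3$, the cycle $(0,0),(2,0),(2,1),(0,1)$ costs 7 in one direction and 8 in the other.

Now consider any irreducible kernels satisfying (2), with costs in $[0,+\infty]$ and invariant laws $\mu_T$. By the tree formula [5, Ch. 6], the *virtual energy* $W=-\lim_{T\to0}T\ln\mu_T$ exists, has minimum 0, and is a continuous function of the finite costs. The *altitude* of a move $(x,y)$ is $W(x)+c(x,y)$. Stationarity gives the following standard facts (compare the balance equations of [2]).

**Lemma 1.** *The altitude of $(x,y)$ is at least $\max(W(x),W(y))$. For every nonempty $X\subsetneq\Omega$, the least altitude of a move leaving $X$ equals the least altitude of a move entering $X$.*

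For $W(x)<h\le+\infty$, the *basin* $C(x,h)$ is the set of images reachable from $x$ by moves of altitude less than $h$. By Lemma 1, $W<h$ on the basin, and no move of altitude less than $h$ leaves or enters it.

The *depth* of $x$ for the chain is

$$d_c(x)=\min_\gamma\ \big(\text{largest altitude along }\gamma\big)-W(x),$$

where $\gamma$ runs over the paths from $x$ to an image of smaller $W$. For a function $\Phi$ on $\Omega$ we put likewise $d_\Phi(x)=\min_\gamma\max_\gamma\Phi-\Phi(x)$, over the paths from $x$ to an image of smaller $\Phi$. Depths are infinite exactly at global minimizers. Hajek's constant [6] is

$$d^*=\max\{d_E(x):x\notin\Omega^*\},$$

with the convention $\max\emptyset=0$.

**Lemma 2** (Trouvé [11]). *Let $H=\max\{d_c(x):W(x)>0\}$. Annealing with a cooling schedule $(T_n)$ converges to $\{W=0\}$ if and only if $\sum_ne^{-H/T_n}=\infty$.*

The constant $H$ is usually described as the largest exit height of a cycle containing no zero of $W$. See [1] for the description of cycles by altitudes.

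## 3. Dominant Energies

We first show that local convexity is too weak, and then strengthen it.

### 3.1. Two Failure Cases

**Proposition 1.** *Consider the following energies on two sites:*

$$E_1(i,j)=8(i-j)^2+f(i)+g(j),\quad L=3,\quad f=(0,1,-13),\quad g=(0,12,14),$$

$$E_2(i,j)=3(i-3j)^2-i+4j,\quad L=4.$$

*Both are strictly locally convex and have the unique minimizer $(0,0)$, yet $W(0,0)>0$. Under every sufficiently slow cooling schedule, the probability of being at the minimizer tends to zero.*

The proof is in Appendix A. The energy $E_1$ meets all the hypotheses of [4, Section 5.3]. The energy $E_2$ is even convex on $\mathbb R^2$.

### 3.2. Dominance and Companion Functions

Local convexity compares two successive increments in the same neighborhood configuration. We require the comparison to survive when each neighbor changes by one grey level.

**Definition 1.** An energy is *dominant* if

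$$\Delta_s^-E(x)\le\Delta_s^+E(y)\quad\text{whenever }x_s=y_s\text{ and }\|x-y\|_\infty\le1.\tag{4}$$

It is *strictly dominant* if these inequalities are strict.

Inequality (4) is the directed midpoint inequality of [10] for the pair $x-e_s$, $y+e_s$. Summing such inequalities gives it for all pairs at $\ell^\infty$-distance two, and [10, Theorem 4.5] extends it to all pairs. We shall use only (4). The non-strict part of item (i) below and item (iii) are in [10].

**Proposition 2.**

(i) *A sum of convex functions of the variables $u_s$, $u_s-u_t$ and $u_s+u_t$ is dominant. It is strictly dominant if it contains a strictly convex function of each $u_s$.*

(ii) *If $U_{st}=V_{st}(u_s-u_t)$ with all $V_{st}$ convex, then (1) is dominant if and only if all $f_s$ are convex.*

(iii) *For $L\ge3$ and $A$ symmetric, $u^{\mathsf T}Au+b^{\mathsf T}u$ is dominant if and only if $A_{ss}\ge\sum_{t\ne s}|A_{st}|$ for all $s$.*

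(iv) *A locally convex levelable energy is dominant.*

*Proof:* For a term $V(u_s\pm u_t)$, (4) reads $V(k)-V(k-1)\le V(k'+1)-V(k')$ with $k'\ge k-1$. This gives (i). If $y_t=x_t+1$ for all $t\neq s$, every difference term gives an equality, and (ii) follows. In (iii), the right side of (4) exceeds the left by $2A_{ss}+2\sum_{t\ne s}A_{st}(y_t-x_t)$.

In (iv), let $x_s=y_s=\lambda$ with $0<\lambda<L-1$. The left side of (4) depends only on $\{t:x_t\ge\lambda\}$, and the right side only on $\{t:y_t>\lambda\}$. The second set lies in the first, so a single image with value $\lambda$ at $s$ has both as level sets. Apply local convexity to that image. □

For $z\in\Omega$, define the *cell* $Q_z=\{y\in\Omega:z\le y\le z+\mathbf 1_S\}$ and the projection $\pi_z:\Omega\to Q_z$ by

$$(\pi_zx)_s=z_s+\mathbb 1_{x_s>z_s}.$$

Thus $\pi_zx$ encodes a level set of $x$ whose threshold varies from site to site. The projection sends the two ends of a move to equal or adjacent vertices, so it preserves connectedness.

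**Definition 2.** A function $a:\Omega\to\mathbb R$ is a *companion* of $E$ if

$$\Delta_s^-E(y)\le a(z+e_s)-a(z)\le\Delta_s^+E(y)\tag{5}$$

for all $z,z+e_s\in\Omega$ and all $y\in Q_z\cap Q_{z+e_s}$. It is a *strict* companion if these inequalities are strict.

An energy with a strict companion is strictly locally convex.

**Proposition 3.** *A pairwise energy is (strictly) dominant if and only if it has a (strict) companion.*

The proof is in Appendix B. It evaluates the convex envelope of each clique potential at the center of the cell, as in the half-integral relaxations of [7].

The companion lets us compare all these generalized level sets at once, through the function

$$\Psi(x)=\max_{z\in\Omega}\ \big[E(\pi_zx)-a(z)\big].\tag{6}$$

**Proposition 4.** *If $a$ is a strict companion, every $z$ attaining the maximum in (6) satisfies $x\in Q_z$.*

*Proof:* Let $y=\pi_zx$. If $x_s\ge z_s+2$, then $y\in Q_z\cap Q_{z+e_s}$ and $\pi_{z+e_s}x=y+e_s$. By the right inequality of (5), $z+e_s$ gives a larger value. If $x_s<z_s$, then $y\in Q_{z-e_s}\cap Q_z$ and $\pi_{z-e_s}x=y-e_s$. By the left inequality, $z-e_s$ gives a larger value. □

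## 4. Depths of the Coupled Sampler

In this section $E$ has a strict companion $a$. Its cliques may have any order.

### 4.1. Admissible Costs

We use only two features of (3). A move pays at least for its last grey level, and one can set off in any direction for the price of the first level.

**Definition 3.** An irreducible cost $c$ is *admissible* if it satisfies both assumptions:

**A 1.** For every move, $c(x,y)\ge E(y)-E(y^-)$, where $y^-$ lies one grey level from $y$ in the direction of $x$.

**A 2.** Whenever $x$ and $x'=x\pm e_s$ lie in $\Omega$, some move $(x,\,x+k(x'-x))$ with $k\ge1$ costs at most $(E(x')-E(x))^+$.

The cost (3) clearly satisfies A 1. For A 2, take $k=1$ if $E(x')\ge E(x)$. Otherwise move at no cost to a minimizer of the local conditional energy.

The Metropolis cost, equal to $(E(y)-E(x))^+$ for $y=x\pm e_s$ and infinite for longer moves, is also admissible. Its virtual energy is $E-\min E$. Its depth function is $d_E$, because local convexity allows a long move to be cut into unit moves without exceeding the energies of its ends.

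### 4.2. Reduction of a Basin to a Single Cell

The virtual energy of the coupled sampler is usually far from $E$. For one site and $E(i)=i^2$, it equals $2i-1$ at $i\ge1$. The next result says that every basin nevertheless contains a binary part on which $W$ and $E$ differ by a constant.

Let $c$ be admissible and let $C=C(x,h)$ be a basin. Put $\delta=\max_C(\Psi-W)$, and let $x_0\in C$ attain this maximum. Choose $z$ attaining the maximum in (6) for $x_0$, and write

$$Q=Q_z,\qquad\pi=\pi_z,\qquad F=E-a(z)-\delta.$$

By Proposition 4, $x_0\in Q$ and $F(x_0)=W(x_0)<h$. Moreover,

$$F(\pi v)\le\Psi(v)-\delta\quad\text{for all }v\in\Omega,\text{ strictly if }v\notin Q,\tag{7}$$

$$\Psi(v)-\delta\le W(v)\quad\text{for all }v\in C.\tag{8}$$

**Proposition 5.** *Let $K$ be the connected component of $x_0$ in $\{y\in Q:F(y)<h\}$. Then $K\subset C$, and $W=\Psi-\delta=F$ on $K$.*

The proof, a maximum principle, is in Appendix C. It leads to our main result.

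**Proposition 6.** *For every admissible cost $c$ and every image $x$,*

$$d_c(x)=d_\Psi(x)=d_E(x).$$

*In particular $\{W=0\}=\Omega^*$. Moreover, $W\ge\Psi-\min\Psi$.*

The proof is in Appendix D. Thus the discounted long jumps of the coupled sampler make no local minimum deeper or shallower.

## 5. Exact Minimization by Coupled Annealing

### 5.1. The Cooling Condition

**Proposition 7.** *Assume that one of the following holds.*

(a) *$E$ has a strict companion. This is the case if $E$ is pairwise and strictly dominant.*

(b) *$E=\sum_sf_s(u_s)+\sum_{(s,t)}V_{st}(u_s-u_t)$, with all $f_s$ and $V_{st}$ convex, and $E$ is strictly locally convex.*

*Then coupled annealing with a cooling schedule $(T_n)$ converges to $\Omega^*$ if and only if*

$$\sum_ne^{-d^*/T_n}=\infty.$$

*In case (b) one also has*

$$W(x)\ge\max_{A\subset S,\ \pm}\ \big[E(x)-E(x\pm\mathbf 1_A)\big].\tag{9}$$

The proof is in Appendix E. Case (b) contains the generalized Gaussian models $L^p+L^q$ with positive weights and $p,q\geq1$, except $p=q=1$, which is levelable and treated in [3]. Inequality (9) replaces the Boltzmann law: an image is penalized at least by its steepest descent slope.

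The *cutwidth* of the neighborhood graph is the least $\omega$ for which the sites can be ordered with at most $\omega$ edges leaving any initial segment.

**Proposition 8.** *In case (b), if all second differences of the $V_{st}$ are at most $\nu$, then $d^*\le\nu\omega$.*

The proof is in Appendix F. For example, take an $N\times N$ image in 4-connectivity, with the prior $\beta|u_s-u_t|^q$ and $1<q\le2$. Then $\nu=2\beta$ and $\omega\le N+1$. The schedule $T_n=2\beta(N+1)/\ln(n+1)$ is therefore exact for every convex data term and every number of grey levels.

### 5.2. Necessity of Dominance

A non-dominant energy may be minimized by accident, for instance when it has a single local minimum. We show that such a success does not survive the addition of convex terms.

Call *convex supplement* an energy $G$, on a finite set of sites containing $S$, which consists of a strictly convex function of each $u_s$ and of convex functions of the variables $u_s\pm u_t$. By Propositions 2 and 7, coupled annealing minimizes every such $G$.

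**Proposition 9.** *For a locally convex pairwise energy $E$, the following are equivalent.*

(i) *$E$ is dominant.*

(ii) *For every convex supplement $G$, some cooling schedule makes the coupled annealing of $E+G$ converge to its global minimizers.*

*If $E$ is not dominant, there is a supplement with three additional sites for which convergence fails under every cooling schedule and from every initial image.*

The proof is in Appendix G. By Proposition 2, the boundary is convexity of the data terms for models with convex priors, and diagonal dominance for quadratic models.

## 6. Conclusion

Local convexity makes the coupling of the level sets possible, and dominance makes it minimize the intended energy. Under strict dominance the coupled chain has all the depths of the Metropolis chain, and hence its cooling condition. The same cooling condition holds for generalized Gaussian models. Without dominance, convex terms and three further sites are enough to defeat every schedule.

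We leave two questions open. We have not decided whether Proposition 7 holds for all strictly locally convex pairwise energies which are dominant but not strictly so. For cliques of order three or more, a strict companion is sufficient, but we do not know whether a companion is necessary in the sense of Proposition 9.

## Appendix

### A. Proof of Proposition 1

The energies take the following values, with $i$ increasing along each row.

| | $E_1$ | $E_2$ |
|---|---|---|
| $j=0$ | 0, 9, 19 | 0, 2, 10, 24 |
| $j=1$ | 20, 13, 7 | 31, 15, 5, 1 |
| $j=2$ | 46, 23, 1 | 116, 82, 54, 32 |
| $j=3$ | | 255, 203, 157, 117 |

Strict local convexity and uniqueness of the minimizer can be read from the table.

Let $p=(2,1)$. For $E_1$, put $q=(2,2)$ and $(\alpha,\beta,\gamma)=(6,6,10)$. For $E_2$, put $q=(3,1)$ and $(\alpha,\beta,\gamma)=(5,4,8)$. In both cases $\alpha+\beta>\gamma$. With $X=\{p,q\}$, formula (3) gives these facts:

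- The move $(0,0)\to(2,0)$ costs $\gamma$, and a move of cost 0 leads from $(2,0)$ into $X$.
- A move leaving $X$ costs at least $\alpha$ if it starts at $p$, and more than $\gamma$ if it starts at $q$.
- The move $p\to q$ costs 0, and every move from $q$ costs at least $\beta$.

Suppose $W(0,0)=0$. Then a move enters $X$ at altitude at most $\gamma$. By Lemma 1, a move leaves $X$ at altitude at most $\gamma$. It must start at $p$, so $W(p)\le\gamma-\alpha<\beta$. Hence $p\to q$ enters $\{q\}$ at altitude less than $\beta$, while every move leaving $\{q\}$ has altitude at least $\beta$. This contradicts Lemma 1. So $W(0,0)>0$, and Lemma 2 gives the last assertion. □

### B. Proof of Proposition 3

Suppose $a$ is a companion, and let $x,y$ be as in (4). The inequality is trivial if $x_s=0$. Otherwise both images lie in $Q_z\cap Q_{z+e_s}$ for $z=\min(x,y)-e_s$, and (5) gives (4).

Conversely, write $E$ as in (1), with one potential per pair of sites. For $i,j\le L-2$ put

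$$a_s(i)=\tfrac12\big[f_s(i)+f_s(i+1)\big],$$

$$a_{st}(i,j)=\tfrac12\min\big\{U_{st}(i,j)+U_{st}(i+1,j+1),\ U_{st}(i+1,j)+U_{st}(i,j+1)\big\}.$$

When all $z_s\le L-2$, let $a(z)=\sum_sa_s(z_s)+\sum_{(s,t)}a_{st}(z_s,z_t)$.

For $i\le L-3$ and $\Sigma=U_{st}(i+1,j)+U_{st}(i+1,j+1)$, we have

$$2a_{st}(i,j)=\Sigma-\max_{l\in\{j,j+1\}}\big[U_{st}(i+1,l)-U_{st}(i,l)\big],$$

$$2a_{st}(i+1,j)=\Sigma+\min_{l\in\{j,j+1\}}\big[U_{st}(i+2,l)-U_{st}(i+1,l)\big],$$

and symmetrically in the second variable. The neighbors of $s$ vary independently on $Q_z\cap Q_{z+e_s}$. Summing over them, we obtain for $z_s\le L-3$

$$a(z+e_s)-a(z)=\tfrac12\Big[\max_y\Delta_s^-E(y)+\min_y\Delta_s^+E(y)\Big],$$

where $y$ ranges over $Q_z\cap Q_{z+e_s}$. Dominance says that this maximum is at most this minimum. So (5) holds, and it holds strictly under strict dominance.

For general $z$, let $\bar z_t=\min(z_t,L-2)$ and $a(z)=a(\bar z)+M\|z-\bar z\|_1$, where $M$ exceeds every finite increment of $E$. If $z_s\le L-3$, then (5) at $z$ follows from (5) at $\bar z$, since $Q_z\cap Q_{z+e_s}\subset Q_{\bar z}\cap Q_{\bar z+e_s}$. If $z_s=L-2$, it reads $\Delta_s^-E(y)<M<+\infty$. □

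### C. Proof of Proposition 5

Let $D=\{y\in C\cap Q:W(y)=F(y)\}$, so that $x_0\in D$. By (7) and (8), it suffices to show $K\subset D$.

Call *height* of an edge of the cell $Q$ the larger value of $F$ at its two ends. If $K\not\subset D$, some edge between $D$ and $Q\setminus D$ has height less than $h$. Choose an edge $yy'$ with $y\in D$ and $y'\notin D$ whose height $b$ is minimal. Then $b<h$. Put

$$X=\{v\in C:\pi v\in D\}.$$

By A 2, some move from $y$ in the direction of $y'$ has altitude at most

$$F(y)+(F(y')-F(y))^+=b.$$

Its end projects to $y'$, so it leaves $X$. By Lemma 1, some move $(v',v)$ enters $X$ at an altitude $\ell\le b$. Since $\ell<h$ and $v\in C$, we have $v'\in C$. Hence $\pi v'\notin D$ and $\pi v\in D$, and these two vertices form an edge. We bound $F$ at both of its ends.

- We have $F(\pi v')<W(v')\le\ell$. The first inequality follows from (7) and (8). It is strict by (7) if $v'\notin Q$, and because $v'\notin D$ if $v'\in Q$.
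- If $v\notin Q$, then $F(\pi v)<W(v)\le\ell$ by (7) and (8). If $v\in Q$, then $\pi v'$ lies one grey level from $v$ in the direction of $v'$. So A 1 gives
$$F(\pi v)=F(v)\le F(\pi v')+c(v',v)<W(v')+c(v',v)=\ell.$$

This edge has height less than $b$, a contradiction. □

### D. Proof of Proposition 6

Fix $x$ and $r>0$, and let $B$ be the component of $x$ in $\{\Psi<\Psi(x)+r\}$. We show that the following statements are equivalent:

1. $x$ minimizes $W$ on $C(x,W(x)+r)$, that is, $d_c(x)\ge r$.
2. $x$ minimizes $\Psi$ on $B$, that is, $d_\Psi(x)\ge r$.

*Case 1 ⇒ 2.* Apply Proposition 5 to $C=C(x,h)$ with $h=W(x)+r$. The set $\pi(C)$ is connected and contains $x_0$, and $F<h$ on it by (7) and (8). So $\pi(C)\subset K\subset C$.

We have $W(\pi x)=F(\pi x)\le W(x)$, strictly if $x\notin Q$. Since $x$ minimizes $W$ on $C$, it lies in $Q$, hence in $K$. Therefore $\Psi(x)-\delta=W(x)$.

By (7), $F<h$ on the connected set $\pi(B)$, which contains $x$. So $\pi(B)\subset K$, and for $v\in B$,

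$$\Psi(v)-\delta\ge F(\pi v)=W(\pi v)\ge W(x)=\Psi(x)-\delta.$$

*Case 2 ⇒ 1.* Every move $(v,v')$ satisfies

$$\Psi(v')\le\Psi(v)+c(v,v').\tag{10}$$

Indeed, let $z$ attain the maximum in (6) for $v'$. Then $v'\in Q_z$, and $\pi_zv$ is either $v'$ or the neighbor of $v'$ in the direction of $v$. By A 1, $\Psi(v)\ge E(\pi_zv)-a(z)\ge\Psi(v')-c(v,v')$.

We next find a basin $C\subset B$, below some level $h$, whose constant $\delta$ satisfies

$$\Psi(x)+r-\delta\le h.\tag{11}$$

If $B=\Omega$, take $h=+\infty$ and $C=\Omega$. Otherwise let $(v,v')$ be a move leaving $B$ with least altitude $h$. Then $\Psi(v')\ge\Psi(x)+r>\Psi(v)$. By (10), $c(v,v')>0$, so $W(v)<h$. The basin $C=C(v,h)$ lies in $B$ by the choice of $h$. Using (10) again,

$$\delta\ge\Psi(v)-W(v)\ge\Psi(v')-h\ge\Psi(x)+r-h,$$

which is (11).

Apply Proposition 5 to this basin. By (7) and (11), $F<h$ on the connected set $\pi(B)$, which contains $x_0$. Hence $\pi(B)\subset K\subset C\subset B$.

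We have $\Psi(\pi x)-\delta=F(\pi x)\le\Psi(x)-\delta$, strictly if $x\notin Q$. Since $x$ minimizes $\Psi$ on $B$, it lies in $K$, so $W(x)=\Psi(x)-\delta$. Now (11) gives $W(x)+r\le h$, hence $C(x,W(x)+r)\subset C$. On $C$ we have

$$W\ge\Psi-\delta\ge\Psi(x)-\delta=W(x).$$

*Conclusion.* Thus $d_c=d_\Psi$ for every admissible cost. The Metropolis cost gives $d_E=d_\Psi$. Comparing the images of infinite depth gives $\{W=0\}=\Omega^*$.

Finally, apply Proposition 5 with $h=+\infty$ and $C=\Omega$, so that $K=Q$. For every $v$, we get $\Psi(v)-\delta\ge F(\pi v)=W(\pi v)\ge0$. Hence $\delta\le\min\Psi$, and (8) gives $W\ge\Psi-\min\Psi$. □

### E. Proof of Proposition 7

Case (a) follows from Proposition 6 and Lemma 2. We obtain case (b) by perturbation.

*A companion.* The function $a=E$ is a companion of $E$. Indeed, $y\in Q_z\cap Q_{z+e_s}$ implies $z_s=y_s-1$ and $y_s-y_t-1\le z_s-z_t\le y_s-y_t$, so (5) holds term by term by convexity.

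For $w\in\Omega$ and $\varepsilon>0$, the energy $E^\varepsilon(u)=E(u)+\varepsilon\|u-w\|_2^2$ has the strict companion

$$a^\varepsilon(z)=E(z)+\varepsilon\sum_s\big(z_s+\tfrac12-w_s\big)^2.$$

As $\varepsilon\to0$, its virtual energy $W^\varepsilon$ tends to $W$.

*The zeros of $W$.* By Proposition 4,

$$\Psi^\varepsilon(x)=E^\varepsilon(x)-\min_{z:\,x\in Q_z}a^\varepsilon(z)\ \longrightarrow\ \max_{A\subset S}\big[E(x)-E(x-\mathbf 1_A)\big].$$

This limit is nonnegative and vanishes on $\Omega^*$. Proposition 6 thus gives (9) with the minus sign. Reversing the grey scale preserves (b) and transports the costs (3), which gives the plus sign.

An energy of type (b) is $L^\natural$-convex. For such functions, $x$ is a global minimizer if and only if $E(x)\le E(x\pm\mathbf 1_A)$ for all $A$ [9, Theorem 7.14]. So (9) gives $\{W=0\}\subset\Omega^*$. Conversely, if $w\in\Omega^*$, then $w$ minimizes $E^\varepsilon$. So $W^\varepsilon(w)=0$, and $W(w)=0$ in the limit.

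*The critical depth.* Keep $\Omega^*=\operatorname{argmin}E$ fixed. For any cost $c$ with virtual energy $W_c$, let

$$D(c)=\max_{x\notin\Omega^*}\Big[\min_{\gamma:\,x\to\Omega^*}\big(\text{largest altitude along }\gamma\big)-W_c(x)\Big].$$

This is a continuous function of the finite costs. If every value of $W_c$ on $\Omega^*$ is less than every value outside, then

$$D(c)=\max_{x\notin\Omega^*}d_c(x).\tag{12}$$

The inequality $\ge$ holds because the images of $\Omega^*$ are lower than $x$. For $\le$, concatenate optimal paths to successively lower images until $\Omega^*$ is reached.

For all small $\varepsilon\ge0$, (12) applies both to the coupled cost and to the Metropolis cost of $E^\varepsilon$. For $\varepsilon>0$ the two right sides are equal by Proposition 6. Letting $\varepsilon\to0$ on the left sides gives $H=d^*$. Lemma 2 completes the proof. □

### F. Proof of Proposition 8

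Let $x\notin\Omega^*$. By the optimality criterion used above, and after reversing the grey scale if necessary, $E(x+\mathbf 1_A)<E(x)$ for some $A$. For $\eta\in\{0,\pm1\}$,

$$V(k+\eta)-V(k)=\eta\,\frac{V(k+1)-V(k-1)}2+|\eta|\,\frac{V(k+1)-2V(k)+V(k-1)}2.$$

Apply this to the edges inside $A$. We obtain numbers $m_s$ with $\sum_{s\in A}m_s<0$ such that, for all $B\subset A$,

$$E(x+\mathbf 1_B)-E(x)\le\sum_{s\in B}m_s+\frac\nu2\,\#\{\text{edges between }B\text{ and }A\setminus B\}.$$

List $A$ in an order realizing the cutwidth. Raise its sites one at a time in cyclic order, starting just after a largest partial sum of the $m_s$. Every intermediate set $B$ then has $\sum_Bm_s\le0$. Either $B$ or $A\setminus B$ is an interval of the list, so at most $2\omega$ edges join them. Hence $d_E(x)\le\nu\omega$. □

### G. Proof of Proposition 9

If $E$ is dominant, then $E+G$ is pairwise and strictly dominant, and Proposition 7 gives (ii). Assume now that $E$ is not dominant.

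*Normal form.* Choose $s,x,y$ violating (4), with $J=\{t:x_t\ne y_t\}$ as small as possible. Local convexity gives $J\ne\emptyset$. The level $\lambda=x_s$ satisfies $1\le\lambda\le L-2$, so $L\ge3$. Rescaling energies and temperatures, we may assume $\Delta_s^-E(x)-\Delta_s^+E(y)=2$.

Let $R=\prod_tR_t$, where $R_s=\{\lambda-1,\lambda,\lambda+1\}$ and $R_t=\{x_t,y_t\}$ for $t\ne s$. Use the affine coordinates

$$k=u_s-\lambda+1,\qquad b_t=\frac{u_t-x_t}{y_t-x_t}\quad(t\in J).$$

On $R$ we have $k\in\{0,1,2\}$ and $b_t\in\{0,1\}$. Since $E$ is pairwise, on the slice $k=1$ of $R$,

$$\Delta_s^-E=\Delta_s^-E(x)-\sum_{t\in J}\alpha_tb_t,\qquad\Delta_s^+E=\Delta_s^+E(y)+\sum_{t\in J}\beta_t(1-b_t).$$

Replacing $x_t$ by $y_t$, or $y_t$ by $x_t$, removes the violation because $J$ is minimal. So all $\alpha_t$ and $\beta_t$ are positive.

On the same slice, $E$ is a polynomial of degree at most two in the $b_t$. For binary variables,

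$$\pm2b_tb_{t'}=(b_t\pm b_{t'})^2-b_t-b_{t'}.$$

We can therefore cancel this polynomial with affine terms and convex functions of $u_t\pm u_{t'}$. Add also a suitable affine function of $u_s$, and the convex penalty $M\sum_t\operatorname{dist}(u_t,R_t)$ with $M$ large. The resulting energy $E'$ is as large as we wish outside $R$, and on $R$

$$E'=\begin{cases}\sum_t\alpha_tb_t&\text{if }k=0,\\ 1&\text{if }k=1,\\ \sum_t\beta_t(1-b_t)&\text{if }k=2.\end{cases}$$

*The three new sites.* Denote their grey levels by $g,p,q$, and put

$$\tilde E=E'+|g-k|+2(k-1-p)^++2p-\tfrac32q+4(q-p)^+.$$

All added terms have the allowed convex form. The last three sum to at least $\frac12\max(p,q)$. So $\tilde E\ge0$, and equality forces successively $p=q=0$, $k=0$, $b=0$ and $g=0$. Call this unique minimizer $u^*$.

Consider the following path from $u^*$.

| Move | Energy reached | Cost |
|---|---|---|
| $g:0\to2$ | 2 | 1 |
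| $k:0\to1$ | 2 | 0 |
| $b_t:0\to1$, for each $t\in J$ | 2 | 0 |
| $k:1\to2$ | 2 | 0 |
| $p:0\to1$ | 2 | 0 |
| $q:0\to1$ | 1/2 | 0 |

The zero costs hold because each of those moves ends at a minimizer of the local conditional energy.

The last move enters $X=\{p\ge1,\ q\ge1\}$. A move leaving $X$ sets $q$ or $p$ to 0. By (3), it costs at least $3/2$ in the first case and at least $4-2=2$ in the second.

Finally add $\varepsilon\|u\|_2^2$, taken over all sites. The added terms now form a convex supplement, and the total energy is strictly locally convex. For small $\varepsilon$, the image $u^*$ is still the unique minimizer, the path costs at most $6/5$, and every move leaving $X$ costs at least $7/5$.

*Failure of every schedule.* Let $u^{(n)}$ be the image after step $n$, let $m_n=\Pr(u^{(n)}\in X)$, and let $N$ be the length of the path. By (2) and the monotonicity of $(T_n)$, there are constants $\kappa_1,\kappa_2>0$ such that

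$$m_n-m_{n-1}\ge\kappa_1\Pr\big(u^{(n-N)}=u^*\big)\,e^{-6/(5T_n)}-\kappa_2\,e^{-7/(5T_n)}.$$

Suppose $\Pr(u^{(n)}=u^*)\to1$. The right side is then positive for large $n$, so the nonnegative sequence $m_n$ is eventually strictly increasing. But $u^*\notin X$ forces $m_n\to0$, a contradiction. □

## References

1. O. Catoni, "Simulated annealing algorithms and Markov chains with rare transitions," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics, Vol. 1709, pp. 69–119, 1999.
2. D.P. Connors and P.R. Kumar, "Simulated annealing type Markov chains and their order balance equations," *SIAM Journal on Control and Optimization*, Vol. 27, No. 6, pp. 1440–1461, 1989.
3. J. Darbon and M. Sigelle, "Image restoration with discrete constrained total variation. Part I: Fast and exact optimization," *Journal of Mathematical Imaging and Vision*, Vol. 26, pp. 261–276, 2006.
4. J. Darbon and M. Sigelle, "Image restoration with discrete constrained total variation. Part II: Levelable functions, convex priors and non-convex cases," *Journal of Mathematical Imaging and Vision*, Vol. 26, pp. 277–291, 2006.
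5. M.I. Freidlin and A.D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.
6. B. Hajek, "Cooling schedules for optimal annealing," *Mathematics of Operations Research*, Vol. 13, No. 2, pp. 311–329, 1988.
7. P.L. Hammer, P. Hansen, and B. Simeone, "Roof duality, complementation and persistency in quadratic 0–1 optimization," *Mathematical Programming*, Vol. 28, pp. 121–155, 1984.
8. H. Ishikawa, "Exact optimization for Markov random fields with convex priors," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, Vol. 25, No. 10, pp. 1333–1336, 2003.
9. K. Murota, *Discrete Convex Analysis*. SIAM, 2003.
10. A. Tamura and K. Tsurumi, "Directed discrete midpoint convexity," arXiv:2001.11676, 2020.
11. A. Trouvé, "Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms," *Annales de l'I.H.P. Probabilités et Statistiques*, Vol. 32, No. 3, pp. 299–348, 1996.
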